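# STE: Self-Tightening Exploration and the Limits of Double Optimism in Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study safe reinforcement learning in a constrained Markov decision process (CMDP) with $S$ states, $A$ actions, horizon $H$ and unknown transitions. Each of $K$ episodes must use a safe policy, and the learner is given a baseline policy with safety margin $\Delta$. The DOPE algorithm achieves regret $\tilde O(H^3S\sqrt{AK}/\Delta)$ by combining an optimistic model, an inflated reward bonus and a pessimistic penalty. We determine how far this can be improved. Let $\phi(\varepsilon)$ be the rise in the optimal cost when all budgets are lowered by $\varepsilon$. Without knowing $\phi$, and for any number of constraints, a safe learner can achieve regret $\sum_k(\varepsilon_k+\phi(\varepsilon_k))$ with $\varepsilon_k\approx\sqrt{H^3SA/k}$. For every convex $\phi$ we prove a lower bound that matches this up to logarithms and an initial phase. Thus $H/\Delta$ can be replaced by the shadow price of the constraints, and $S$ by $\sqrt S$. The first improvement is achieved by an efficient algorithm with no reward bonus. The second is impossible, when there are many constraints, for every learner that certifies safety with a separate confidence set for each state-action pair.

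## 1 Introduction

A learner that must obey a constraint while it explores has to stay some distance inside its budget. Its regret depends on how large that distance must be and on what it costs. How small can each be made?

Bura et al. [1] proposed DOPE, which solves a linear program over a confidence set of models and adds a pessimistic penalty to the constraint. To offset the penalty, it subtracts from the objective a bonus inflated by $H/\Delta$. They argue that these two kinds of optimism together are the key to fast safe exploration. DOPE+ [3] sharpens the penalty and saves a factor $\sqrt H$. MA-OPS [4] replaces $\Delta$ by the Slater margin $\rho\ge\Delta$. All three bounds are linear in $S$ and charge the worst possible price for caution, even when caution is free.

**Table 1:** Leading regret terms with zero violation, up to logarithms. Here $\lambda$ is any number with $\phi(\varepsilon)\le\lambda\varepsilon$ for $\varepsilon<\Delta$. The choice $\lambda=H/\rho$ is always valid, and $\lambda$ can be zero.

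| Result | Reward bonus | Regret |
|---|---|---|
| DOPE [1] | yes | $(H/\Delta)\,H^{2}S\sqrt{AK}$ |
| DOPE+ [3] | yes | $(H/\Delta)\,H^{3/2}S\sqrt{AK}$ |
| MA-OPS [4] (adversarial losses) | – | $(H/\rho)\,H^{2}S\sqrt{AK}$ |
| STE-LP (Theorem 4) | no | $(1+\lambda)H^{3/2}S\sqrt{AK}$ |
| Lower bound, row-wise certificates (Theorem 7) | – | $\lambda H^{3/2}S\sqrt{AK}$ |
| STE-Bayes and minimax duality (Theorem 5) | no | $(1+\lambda)H^{3/2}\sqrt{SAK}$ |
| Lower bound, all learners (Theorem 6) | – | $(1+\lambda)H^{3/2}\sqrt{SAK}$ |

Our approach is to move the pessimism from the costs to the budget. Self-Tightening Exploration (STE) lowers the budget by an amount $t$, chosen so that the uncertainty of the resulting policy is comparable to $t$. This policy is safe because its uncertainty is at most $t/2$. It is also informative because its uncertainty is at least $t/4$. No reward bonus is needed, and an example in Section 5 shows that DOPE's bonus can cost a factor $1/\Delta$.

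The dependence on $S$ is a separate matter. DOPE's penalty protects all cost functions at once, so one might expect its extra $\sqrt S$ to be the price of handling many constraints. We show that it is instead the price of treating the rows of the transition kernel separately. Confidence sets that pool the rows remove it, even for infinitely many constraints.

**Related Work:**

**Safe exploration:** OptPess-LP [2] gave the first $\sqrt K$ regret with zero violation under unknown transitions. Stradi et al. [5] and Zuo and Stradi [4] prove lower bounds in $K$ and the margins. AlwaysSafe [6] tightens the budget of an optimistic program [7] heuristically and has no regret bound; it is the closest precursor of our rule. Hutchinson et al. [8] avoid inflated bonuses in linear bandits by scaling back an optimistic action. Li et al. [9] obtain a $\sqrt{H^3SAK}$ leading term when the constraint is on the objective itself.

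**Constrained RL with violations during learning:** Sharp worst-case sample complexities are known for one constraint when only the final policy must be safe [10, 11]. With $d$ constraints, the sample complexities in [12, 13] carry an extra factor $\min\{d,S\}$.

**Techniques:** Playing the posterior mean of the optimal occupancy measure comes from [14]. Our Bayesian analysis follows the information-ratio method [15], with general potentials and minimax duality as in [16]. We also adapt union bounds over coarse profiles [17], Gaussian PAC-Bayes bounds [18], subadditivity of the Hellinger distance [19], and the tree instances of [20]. The conservativeness of rectangular confidence regions is discussed in [21].

**Notations:** For distributions $p,p'$, let $D^2(p,p')=\sum_s(\sqrt{p(s)}-\sqrt{p'(s)})^2$ and $\Sigma(p)=\operatorname{diag}(p)-pp^\top$. We write $c,C$ for positive absolute constants and $L=C_0\log(2SAHK/\delta)$, with $C_0$ a large absolute constant. The symbols $\tilde O$ and $\lesssim$ hide only a constant times a fixed power of $L$.

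## 2 Preliminaries and Problem Formulation

### 2.1 Constrained Markov Decision Process

Episodes start from a fixed state $s_1$. A *row* is a triple $x=(h,s,a)$, and $P_x$ is its next-state distribution. There are $N=SAH$ rows, and $\mathcal X_h$ denotes those of step $h$. The occupancy measure $q^{\pi,P}(x)$ is the probability that the Markov policy $\pi$ visits $x$. For fixed $P$, these measures form a polytope.

We are given an objective cost $r\in[0,1]^N$ and an arbitrary family of constraint costs $c_i\in[0,1]^N$ with budgets $\bar C_i$. Put
$$g(w)=\sup_i\,(\langle c_i,w\rangle-\bar C_i).$$
This function is convex and 1-Lipschitz in $\ell_1$. A policy is **safe** for $P$ if $g(q^{\pi,P})\le0$.

### 2.2 Reinforcement Learning with Safe Exploration

**Assumption 1.** The learner knows a Markov policy $\pi_b$ and a number $\Delta\in(0,H]$ such that the true kernel lies in $\mathcal M=\{P:g(q^{\pi_b,P})\le-\Delta\}$.

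For $0\le\varepsilon<\Delta$, define the tightened optimum and the **price curve**
$$v_P(\varepsilon)=\min\{\langle r,q^{\pi,P}\rangle:g(q^{\pi,P})\le-\varepsilon\},\qquad \phi_P(\varepsilon)=v_P(\varepsilon)-v_P(0).$$
For $\varepsilon\ge\Delta$, set $\phi_P(\varepsilon)=H$. The curve is nondecreasing, and it is convex on $[0,\Delta)$. Mixing an optimal occupancy measure with the baseline's gives $\phi_P(\varepsilon)\le H\varepsilon/\Delta$. For one constraint, the slope at zero is the largest optimal Lagrange multiplier.

In episode $k$ the learner plays a Markov policy $\pi_k$ and observes the trajectory. It is safe if every realized $\pi_k$ is safe. Its regret is
$$R(K)=\sum_{k=1}^K\big(\langle r,q^{\pi_k,P}\rangle-v_P(0)\big)_+ .$$
The positive parts have no effect when the learner is safe.

**Remark 2.** In [1], the objective and the single constraint cost are unknown but observed. This reduces to our setting. After each step, insert a step in which actions have no effect. Its state records the next state and two Bernoulli bits whose means are the observed costs. The new CMDP has $4S$ states, horizon $2H$, known costs and the same policy values.

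**Definition 3.** A learner is **row-wise certified** on a class of kernels if, before each episode $k$, it forms a set $\mathcal C_k(x)$ of distributions for every row, with the following property. For each $P$ in the class and each $k$, with probability at least $3/4$, the product $\prod_x\mathcal C_k(x)$ contains $P$ and $\pi_k$ is safe for every kernel of $\mathcal M$ in this product.

The sets may have any shape and may depend on all the data and all the costs. DOPE, with its penalty added to each constraint, is row-wise certified. Indeed, by the value difference lemma, the penalty bounds the change in any cost between two kernels of its confidence set.

## 3 Algorithms and Performance Guarantees

Let $\Delta_j=2^{-j}\Delta$ for $0\le j\le J$, where $J\ge1$ is the least integer with $\Delta_J\le1/K$. In each episode, STE computes *targets* $m^0,\dots,m^J\in[0,1]^N$ with $g(m^j)\le-\Delta_j$.

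For $t\in[\Delta_J,\Delta]$, let $\alpha^j(t)$ be the weights of linear interpolation between the two grid points adjacent to $t$. Put $w^t=\sum_j\alpha^j(t)m^j$, so that $g(w^t)\le-t$. Let $\pi^t(a|h,s)$ be proportional to $w^t(h,s,a)$, and equal to $\pi_b$ where $w^t(h,s,\cdot)=0$. The target $m^0$ is chosen so that $\pi^\Delta=\pi_b$. Finally, STE uses a continuous *width* $W(t)$, designed to bound $\|q^{\pi^t,P}-w^t\|_1$.

> **Algorithm 1: Self-Tightening Exploration.** In episode $k$:
> 1. Compute the targets and the width. If no candidate kernel in $\mathcal M$ remains, play $\pi_b$.
> 2. If $W(\Delta)>\Delta/2$, set $t_k=\Delta$.
> 3. Otherwise, if $W(\Delta_J)\le\Delta_J/2$, set $t_k=\Delta_J$.
> 4. Otherwise, choose $t_k$ with $t_k/4\le W(t_k)\le t_k/2$.
> 5. Play $\pi_k=\pi^{t_k}$.

Step 4 is possible by continuity. We write $W_k=W(t_k)$, $w_k=w^{t_k}$ and $\alpha_k^j=\alpha^j(t_k)$.

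**STE-LP.** Let $n_k(x)$ and $\hat P_{k,x}$ be the count and the empirical row before episode $k$. Let $\mathcal R_k$ be the set of kernels with
$$\Big|\sqrt{P_x(s')}-\sqrt{\hat P_{k,x}(s')}\Big|\le\sqrt{L/n_k(x)}\quad\text{for all }x,s'.$$
Put $\kappa_k(x)=\min\{1,SL/n_k(x)\}$ and
$$\Lambda(\pi,P)=\mathbb E^{\pi,P}\Big[1-\prod_{h}(1-\kappa_k(x_h))\Big].$$

The vectors $z(x,s')=q^{\pi,P}(x)P_x(s')$ with $P\in\mathcal R_k$ form a polytope [1, 7]. Let $m^j$ denote the marginal on $x$ of a point $z^j$ of this polytope, chosen as follows.

- For $j\ge1$, $z^j$ minimizes the objective subject to $g\le-\Delta_j$.
- The point $z^0$ comes from $\pi_b$ and any kernel in $\mathcal R_k\cap\mathcal M$.

The interpolated point determines a kernel $P^t\in\mathcal R_k$ with $w^t=q^{\pi^t,P^t}$. We set $W(t)=17H\sqrt{\Lambda(\pi^t,P^t)}$. This is continuous, because the trajectory law is a continuous function of $z$. With finitely many constraints, an episode requires $J+1$ linear programs and a bisection.

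**Theorem 4.** Let $\delta\le1/4$. STE-LP is row-wise certified on $\mathcal M$. For every $P\in\mathcal M$, with probability at least $1-\delta$, it is safe and
$$R(K)\le\sum_{k=1}^K\big(\varepsilon_k+\phi_P(\varepsilon_k)\big),\qquad \varepsilon_k=\tilde O\Big(\sqrt{H^3S^2A/k}\Big).$$

**STE-Bayes.** This version takes a finitely supported prior on $\mathcal M$. Let $u^0(P)=q^{\pi_b,P}$. For $j\ge1$, fix an occupancy measure $u^j(P)$ under $P$ that is positive on every reachable row and satisfies
$$g(u^j(P))\le-\Delta_j,\qquad \langle r,u^j(P)\rangle\le v_P(\Delta_j)+1/K.$$
To obtain one, mix an optimizer with a little of the baseline and much less of the uniform policy.

Let $\mathcal P_k\subseteq\mathcal P_{k-1}$ consist of the kernels of positive posterior probability that have passed the tests of Appendix A.2. Let $\nu_k$ be the posterior conditioned on $\mathcal P_k$. We set
$$m^j=\mathbb E_{\nu_k}u^j(P),\qquad W(t)=\max_{P\in\mathcal P_k}\|q^{\pi^t,P}-w^t\|_1 .$$
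For $t<\Delta$, the vector $w^t$ is positive on all rows reachable under kernels in $\mathcal P_k$. As $t\to\Delta$, the policy $\pi^t$ tends to $\pi_b$ on all states that $\pi_b$ reaches under them. Hence $W$ is continuous. Minimax duality then removes the prior.

**Theorem 5.** There is a learner such that, for every $P\in\mathcal M$, it is safe with probability at least $1-\delta$ and
$$\mathbb ER(K)\le\sum_{k=1}^K\big(\varepsilon_k+\phi_P(\varepsilon_k)\big),\qquad \varepsilon_k=\tilde O\Big(\sqrt{H^3SA/k}+S^3A^2H^4/k\Big).$$

Neither bound depends on the number of constraints, and neither learner knows $\phi_P$.

For the lower bounds, fix a convex $\phi:[0,\Delta]\to[0,H]$ with $\phi(0)=0$. Let $\mathcal M_\phi$ consist of the $P\in\mathcal M$ with $\phi_P\le\phi$ on $[0,\Delta)$. Assume that $S$ exceeds an absolute constant, $A\ge2$ and $H\ge3\log_2S$.

**Theorem 6.** Let $\Delta\le H/10$ and $H^3SA/\Delta^2\le k\le K$, and put $\varepsilon=c\sqrt{H^3SA/k}$. There are an objective, one constraint and a baseline with the following property. Every learner that is safe with probability at least $3/4$ throughout $\mathcal M_\phi$ has, for some $P\in\mathcal M_\phi$,
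$$\mathbb ER(K)\ge c\,k\max\{\varepsilon,\phi(\varepsilon)\}.$$

**Theorem 7.** Let $\Delta\le1/8$ and $H^3S^2A/\Delta^2\le k\le K$. There are an objective, finitely many constraints and a baseline with the following property. Every learner that is row-wise certified on $\mathcal M_\phi$ has, for some $P\in\mathcal M_\phi$,
$$\mathbb ER(K)\ge c\,k\,\phi\Big(c\sqrt{H^3S^2A/k}\Big).$$

To compare the bounds, let $\Phi$ be the largest lower bound in Theorem 6 over admissible $k$. Discard the first $\tilde O(S^5A^3H^5+H^3SA/\Delta^2)$ terms in Theorem 5. Each remaining term $k$ is $\tilde O(\Phi/k)$, as one sees by using the lower bound at $k$ divided by a power of $L$. So the minimax regret on $\mathcal M_\phi$ is $\Phi$, up to logarithms and the cost of this initial phase.

In particular, $\phi(\varepsilon)=H\varepsilon/\Delta$ gives $\mathcal M_\phi=\mathcal M$. For large $K$ and $\Delta\le1/8$, the optimal regret over arbitrary constraint families is then
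$$\tilde\Theta\Big(\frac{H^{5/2}\sqrt{SAK}}{\Delta}\Big)\ \text{ for all learners},\qquad \tilde\Theta\Big(\frac{H^{5/2}S\sqrt{AK}}{\Delta}\Big)\ \text{ for row-wise certified learners.}$$
The second rate is that of DOPE+.

## 4 Analysis

### 4.1 Preliminaries

**Lemma 8.** For $P,P'\in\mathcal R_k$ and a Markov policy $\pi$, the two trajectory laws satisfy $D^2\le72\Lambda(\pi,P')$. Moreover,
$$\|q^{\pi,P}-q^{\pi,P'}\|_1\le17H\sqrt{\Lambda(\pi,P')},\qquad \Lambda(\pi,P')\le146\langle q^{\pi,P},\kappa_k\rangle .$$

Put $\Lambda_k=\sup_{P'\in\mathcal R_k}\Lambda(\pi_k,P')$. Appendix A proves Lemma 8. It also shows that, with probability at least $1-\delta$, the true kernel lies in every $\mathcal R_k$ and
$$\sum_k\Lambda_k\le U:=CSNL^2. \tag{1}$$

### 4.2 Safe Exploration Guarantee

**Proposition 9.** Suppose that $P\in\mathcal M$ and $\|q^{\pi_k,P}-w_k\|_1\le W_k$. Then
$$g(q^{\pi_k,P})\le-\Delta_J/2,\qquad \langle r,q^{\pi_k,P}\rangle\le W_k+\sum_j\alpha_k^j\langle r,m^j\rangle .$$
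Also, $\Delta_j\le8W_k+2/K$ whenever $\alpha_k^j>0$.

*Proof.* In step 2 the learner plays $\pi_b$. In steps 3 and 4, $g(q^{\pi_k,P})\le-t_k+W_k\le-t_k/2$. The objective bound is immediate. In every case $t_k\le\max\{4W_k,1/K\}$, and $\alpha_k^j>0$ implies $\Delta_j\le2t_k$. ∎

### 4.3 Regret Analysis

*Proof of Theorem 4.* By Lemma 8, Proposition 9 applies to every kernel in $\mathcal R_k\cap\mathcal M$. This gives row-wise certification and safety.

When $P\in\mathcal R_k$, model optimism gives $\langle r,m^j\rangle\le v_P(0)+\phi_P(\Delta_j)$. For $j=0$ this holds because $\phi_P(\Delta)=H$. So episode $k$ has regret at most $W_k+\phi_P(8W_k+2/K)$.

By (1), $\sum_kW_k^2\le289H^2U$. Hence the $k$-th largest width is at most $17H\sqrt{U/k}$. Reordering the episodes finishes the proof. ∎

Theorem 5 rests on a sharper bound for the widths.

**Proposition 10.** Draw $P$ from any finitely supported prior on $\mathcal M$ and run STE-Bayes. With probability at least $1-e^{-L/4}$, we have $P\in\mathcal P_K$ and, for every $k$, the $k$-th largest width is $\tilde O(\sqrt{H^3SA/k}+S^3A^2H^4/k)$.

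The width has two parts. The first is the posterior covariance between a target and the transitions. It is large only when the target is about to move, and a martingale cannot move much in total. The second is an estimation error averaged over the rows that the target uses. Because the target changes rarely, the cost of estimating an $S$-dimensional distribution can be shared among these rows. Appendix B gives the proofs.

## 5 Hard Instances

**One-state CMDP:** This example shows that DOPE's bonus is harmful. Let $S=H=1$ and $K\ge\max\{16,\Delta^{-2}\}$. There are two actions, with objective costs $0$ and $\gamma=1/(\Delta\sqrt K)$. The constraint cost is zero, the budget is $\Delta$, and the baseline plays action 2. Every policy is safe, and STE-LP has regret $\tilde O(\sqrt K+\Delta^{-2})$.

After its initial phase, DOPE finds action 2 feasible [1, Proposition 4]. Its bonus for an action played $n$ times is $(3/\Delta)\sqrt{L'/(n\vee1)}$, with $L'\ge1$, plus a term that decreases in $n$.

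Suppose action 2 is played fewer than $K/16$ times. Then in every episode after $K/2$, action 1 has been played at least $K/4$ times. The bonus of action 2 therefore exceeds that of action 1 by at least $6/(\Delta\sqrt K)>\gamma$. So DOPE plays action 2 in all those episodes, a contradiction. Its regret is thus at least $\sqrt K/(16\Delta)$.

**Tree CMDP:** Both lower bounds use this environment. Let $d$ be the largest power of two not exceeding $S/5$, and let $\ell=\lfloor H/3\rfloor$.

At each of the first $\ell$ steps, the agent either waits or enters a deterministic binary tree with $d$ leaves. Waiting $\ell$ times leads to an absorbing state $o$; this is the baseline. An action at a leaf is a *test row*. Counting the possible entry times, there are $M=\ell dA=\Theta(SAH)$ test rows.

Test row $x$ leads to one of $2d$ absorbing states $(i,\sigma)\in[d]\times\{\pm1\}$, with
$$P_x(i,\sigma)=\frac{1+\sigma\beta\theta_{x,i}}{2d},\qquad\theta_x\in\{\pm1\}^d .$$
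The agent is absorbed during the last $\ell$ steps. A policy uses test row $x$ with a probability $w(x)$ that does not depend on $\theta$. Every $w\ge0$ with $p:=\sum_xw(x)\le1$ is attainable.

For $v\in\{\pm1\}^d$, the cost $c_v$ is paid in the last $\ell$ steps. It equals $(1+\sigma v_i)/2$ in $(i,\sigma)$ and $1/2+(\tau-\Delta)/\ell$ in $o$. Its budget is $\ell/2+\tau$. The constraint then reads
$$\frac{\ell\beta}{2d}\sum_xw(x)\langle\theta_x,v\rangle-p\tau\le(1-p)\Delta, \tag{2}$$
and the baseline has margin $\Delta$.

Given $e\in(0,\Delta]$, put $\lambda=\phi(e)/e$. Convexity gives $\lambda\Delta\le H$. The objective charges $\lambda\Delta/H$ in $o$ during the last $\ell$ steps, for a total of $(\ell/H)\lambda\Delta(1-p)$.

Suppose some policy with $p=1$ has margin $e$. Then $v_P(0)=0$ and $\phi_P$ vanishes up to $e$. For $\varepsilon\ge e$, mixing with the baseline gives $\phi_P(\varepsilon)\le\lambda\varepsilon\le\phi(\varepsilon)$. Hence $P\in\mathcal M_\phi$.

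In Theorem 7, extra constraints force the agent to spread over the test rows. Their errors then cancel in the true model, but a product set allows them all to point the same way.

**Limitations:** Theorem 5 is an existence result with an expected regret bound; we do not give an efficient algorithm for it. The initial phases are not optimized, and [4] has a better dependence on $\Delta$ there. Theorem 7 uses many constraints and makes no claim about a single one.

## 6 Conclusion

The minimax cost of safe exploration is, up to logarithms and an initial phase, the unconstrained regret plus the price of tightening the budgets by $\sqrt{H^3SA/k}$ in episode $k$. Model optimism alone adapts to this price, though at the larger distance $\sqrt{H^3S^2A/k}$. With many constraints, no row-wise certificate can reduce that distance. Whether the smaller distance can be attained in polynomial time for arbitrary constraints is left open.

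## Appendix A: Useful Technical Results

Since $p\le2p'+2(\sqrt p-\sqrt{p'})^2$, every function $0\le f\le b$ satisfies
$$\mathbb E_pf\le2\mathbb E_{p'}f+2bD^2(p,p'). \tag{3}$$
If $p,p'$ are both allowed by $\mathcal R_k$ at row $x$, and $V\in[0,H]^S$, then
$$D^2(p,p')\le4\kappa_k(x),\quad |(p-p')V|\le2H\sqrt{\kappa_k(x)},\quad \Sigma(p)\preceq2\Sigma(p')+16\kappa_k(x)I. \tag{4}$$
For the last inequality, apply (3) to $f=(v-p'v)^2\le2\|v\|_2^2$.

### A.1 Proof of Lemma 8

Work under $(\pi,P')$. Let $u$ be the running likelihood ratio of $P$ to $P'$, and let $G(u)=1/(1+u)$. A transition from $x$ multiplies $u$ by $X=P_x(s')/P'_x(s')$, and
$$G(uX)-G(u)=\frac{u(1-X)}{(1+u)^2}+\frac{u^2(X-1)^2}{(1+u)^2(1+uX)}.$$
The mean of the first term is at most $P_x(\{s':P'_x(s')=0\})$. The second term is at most $(X-1)^2/(1+X)\le2(\sqrt X-1)^2$. So the mean increment is at most $2D^2(P_x,P'_x)\le8\kappa_k(x)$.

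Let $Z=\min\{1,\sum_h\kappa_k(x_h)\}$, so that $\mathbb EZ\le2\Lambda(\pi,P')$. Stop just before the transition of the first step at which the running sum of $\kappa_k$ reaches 1. Stopping has probability at most $\mathbb EZ$, and $0\le G\le1$. The final ratio therefore satisfies $\mathbb EG(u)\le\frac12+9\mathbb EZ$.

For the trajectory laws $\mathbb P,\mathbb P'$, this gives
$$D^2\le\sum\frac{(\mathbb P-\mathbb P')^2}{\mathbb P+\mathbb P'}=4\mathbb EG(u)-2\le72\Lambda(\pi,P').$$
At each step the $\ell_1$ distance between the marginals is at most $2D$, which proves the second claim. For the third, exchange $P$ and $P'$ and use (3) to get $\Lambda(\pi,P')\le146\Lambda(\pi,P)$. Finally, $\Lambda(\pi,P)\le\langle q^{\pi,P},\kappa_k\rangle$. ∎

### A.2 The tests

STE-Bayes keeps the following records for each $j$ and $x$. Put $M_k=m_k^j(x)+1/K$. The row is *reset* in episode 1, and again whenever $M_k/M_{k^-}\notin(1/2,2)$, where $k^-$ is the previous reset. If $k^*\le k$ is the latest reset, define
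$$y_k^j(x)=\lceil KM_{k^*}\rceil/K,\qquad \operatorname{age}_k^j(x)=1+\sum_{i=k^*}^{k-1}\alpha_i^j .$$
Thus $M_k/2\le y_k^j(x)\le4M_k$, and $m_i^j(x)\ge m_k^j(x)/4-1/K$ for $k^*\le i\le k$. If $\mathcal P_k$ becomes empty, the records are frozen and all later $\alpha^j$ are set to zero.

Before episode $k$, a kernel $P$ must pass three tests.

**(T1)** $P\in\mathcal R_k$.

**(T2)** For all $k_0<k$, each row $x$ was visited at least $\frac12\sum_{i=k_0}^{k-1}q^{\pi_i,P}(x)-L$ times in episodes $k_0,\dots,k-1$.

**(T3)** Take any $j$, $h$, $k_0<k$, integer $T\in[SH,K]$, set $B\subseteq\mathcal X_h$, and $y\in\{1/K,\dots,(K+1)/K\}^{\mathcal X_h}$. Put
$$Q=T\Big(\frac I{SH}+\sum_{x\in\mathcal X_h}y(x)\Sigma(P_x)\Big).$$
For every $v\in[-1,1]^S$, we require
$$\sum_{(x,s')}\Big[v(s')-P_xv-4\operatorname{Var}_{P_x}(v)-4\operatorname{tr}(Q^{-1}\Sigma(P_x))\Big]\le\tfrac12v^\top Qv+L\big(1+|B|+\|y-y_{k_0}^j\|_0\big).$$
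The sum runs over the transitions from rows of $B$ in episodes $k_0,\dots,k-1$. The norm $\|\cdot\|_0$ counts the differing coordinates in $\mathcal X_h$.

**Lemma 11.** With probability at least $1-e^{-L/2}$, the true kernel passes all tests. For (T1) and (T2), this holds under any learner. Any kernel passing (T1) and (T2) up to episode $k$ certifies that $\sum_{i\le k}\Lambda_i\le U$.

*Proof.* Test (T1) follows from the Chernoff bound, since binary relative entropy dominates $(\sqrt{\hat p}-\sqrt p)^2$. For (T2), the process $\exp\sum_i(q^{\pi_i,P}(x)/2-\mathbf 1\{x\text{ visited in }i\})$ is a supermartingale. Union bounds handle both tests.

For (T3), fix all parameters except $k$ and $v$, and condition on the past at $k_0$. For $\xi\in\mathbb R^S$, the product $Z(\xi)=\prod_{(x,s')}e^{\xi(s')}/P_xe^\xi$ is a martingale of mean one. So is its average over $\xi\sim\mathcal N(0,Q^{-1})$. This average stays below $e^b$ with probability at least $1-e^{-b}$. On that event, the Donsker–Varadhan inequality gives, for all $v$,
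$$\mathbb E_{\xi\sim\mathcal N(v,Q^{-1})}\log Z(\xi)\le\tfrac12v^\top Qv+b .$$

Let $f_1(s')=v(s')-P_xv\in[-2,2]$ and $f_2(s')=\frac12\|\mathbf e_{s'}-P_x\|^2_{Q^{-1}}$. Since $Q\succeq I$, we have $f_2\in[0,1]$. By Jensen's inequality and the bound $e^a\le1+a+2a^2$ for $a\le3$,
$$\mathbb E_\xi\log P_xe^{\xi-P_x\xi}\le\log P_xe^{f_1+f_2}\le4\operatorname{Var}_{P_x}(v)+\tfrac52\operatorname{tr}(Q^{-1}\Sigma(P_x)).$$
Taking $b=L(1+|B|+\|y-y^j_{k_0}\|_0)$ proves the test. The union bound is valid because
$$\sum_Be^{-L|B|}\le2,\qquad \sum_ye^{-L\|y-y^j_{k_0}\|_0}\le(1+Ke^{-L})^{SA}\le2 .$$

Finally, (T2) implies $\kappa_i(x)\le CSL/(1+\sum_{i'<i}q^{\pi_{i'},P}(x))$. Insert this into $\Lambda_i\le146\langle q^{\pi_i,P},\kappa_i\rangle$ and sum over $i$ to obtain (1). ∎

**Lemma 12.** Let $X_k\ge0$ be adapted to a filtration $(\mathcal G_k)$, with $\mathbb E[\sum_{i\ge k}X_i\mid\mathcal G_k]\le b$ for every $k$. Then $\Pr(\sum_kX_k>3bn)\le2^{-n}$ for every integer $n\ge1$.

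*Proof.* Each $X_k$ is at most $b$. Cut the sequence into blocks, ending a block when its sum first exceeds $2b$. Every block has sum at most $3b$. By Markov's inequality, each block is completed with conditional probability at most $1/2$. ∎

## Appendix B: Proof of the Main Results

### B.1 Proof of Proposition 10

Let $\mathcal G_k$ be generated by the history before episode $k$ and the events $E_i=\{P\in\mathcal P_i\}$, $i\le k$. On $E_k$, the conditional law of $P$ given $\mathcal G_k$ is $\nu_k$. For each $j$ and $x$, define the martingales
$$M_k=\mathbb E[u^j(P)(x)\mid\mathcal G_k]+1/K,\qquad \Xi_k(x)=\mathbb E[u^j(P)(x)\Sigma(P_x)\mid\mathcal G_k].$$
On $E_k$, the first agrees with the record in Appendix A.2. For $x\in\mathcal X_h$, put
$$\iota_k^j(x)=\mathbb E\big[(\sqrt{M_{k+1}/M_k}-1)^2\mid\mathcal G_k\big],\qquad \operatorname{lev}_k^j(x)=\operatorname{tr}\big(\Omega^{-1}\Xi_k(x)\big),$$
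where $\Omega=I/(SH)+\sum_{x'\in\mathcal X_h}\Xi_k(x')$. Also put $b_k^j(x)=\alpha_k^j/\operatorname{age}_k^j(x)$.

We will show that on $E_k$, for every $\eta\in(0,1/H]$,
$$W_k\lesssim\eta H^2+\frac1\eta\sum_{j,x}\Big[\iota_k^j(x)+b_k^j(x)\big(1+\operatorname{lev}_k^j(x)\big)\Big]+HU\sum_{j,x}b_k^j(x)+SAH^3\Lambda_k+\frac{NH}K. \tag{5}$$
In Steps 1–3 we fix $k$ and usually drop it from the notation.

**Step 1: decomposition.** Write $q^P=q^{\pi_k,P}$ and $\bar P=\mathbb E_\nu P$. Let $P^\dagger\in\mathcal P_k$ attain the width. Let $V$ be the value function of the cost $\mathbf 1\{q^{P^\dagger}>w\}$ under $(\pi_k,P^\dagger)$. For $x\in\mathcal X_h$, write $P_xV$ for $P_xV_{h+1}$.

Every occupancy measure $u$ under $P$ satisfies $\sum_xu(x)(V_h(s)-P_xV)=V_1(s_1)$. Average this identity with $u=\sum_j\alpha^ju^j(P)$ over $\nu$, and apply the Bellman equation for $V$. Since $q^{P^\dagger}$ and $w$ have equal total mass, we get
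$$\frac W2=\sum_j\alpha^j\Big[\underbrace{\sum_xm^j(x)(P_x^\dagger-\bar P_x)V}_{F^j}-\sum_x\operatorname{Cov}_\nu\big(u^j(P)(x),P_xV\big)\Big]. \tag{6}$$

The vector $w$ is the occupancy measure of $\pi_k$ under the kernel with rows $\sum_j\alpha^j\mathbb E_\nu[u^j(P)(x)P_x]/w(x)$. We use $\bar P_x$ where $w(x)=0$. This kernel lies in $\mathcal R_k$ by convexity.

Put $\sigma^2(x)=\operatorname{Var}_{P_x^\dagger}(V)+H^2\kappa(x)$. The law of total variance gives $\sum_xq^{P^\dagger}(x)\operatorname{Var}_{P_x^\dagger}(V)\le H^2$. Hence, by (3) and Lemma 8, both $z=w$ and $z=q^P$ with $P\in\mathcal P_k$ satisfy
$$\langle z,\kappa\rangle\le H\Lambda_k,\qquad \langle z,\sigma^2\rangle\le C(H^2+H^3\Lambda_k). \tag{7}$$
Lemma 8 also gives
$$(\sqrt{q^P(x)}-\sqrt{w(x)})^2\le72\Lambda_k. \tag{8}$$
By (3) and (4), rows $p,p'$ allowed at $x$ satisfy $\mathbb E_p(V-p'V)^2\le C\sigma^2(x)$.

**Step 2: the covariances.** Fix $x$ and $j$ with $\alpha^j>0$. Abbreviate $m=m^j(x)$, $u=u^j(P)(x)$ and $f=(P_x-\bar P_x)V$. The covariance is $\mathbb E_\nu[(u-m)f]=\mathbb E_\nu[uf]$. If $m<1/K$, its absolute value is at most $H/K$. So assume $m\ge1/K$.

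Let $O=V(s')-\bar P_xV$ if episode $k$ makes a transition from $x$ to $s'$, and let $O=0$ if it does not visit $x$. Given $P$, its mean is $q^P(x)f$. With $R=M_{k+1}/M_k$, it follows that
$$\mathbb E_\nu[(u-m)q^P(x)f]=M_k\,\mathbb E[(R-1)O\mid\mathcal G_k].$$
Now $R-1=(\sqrt R-1)^2+2(\sqrt R-1)$ and $|O|\le H\le1/\eta$. Therefore
$$|\mathbb E[(R-1)O\mid\mathcal G_k]|\le\frac{2\iota^j(x)}\eta+C\eta\,\sigma^2(x)\,\mathbb E_\nu q^P(x).$$

Let $e(x)=\max_{P\in\mathcal P_k}|q^P(x)-w(x)|$. Replacing $q^P(x)$ by $w(x)$ changes $\mathbb E_\nu[(u-m)q^P(x)f]$ by at most $4mHe(x)\sqrt{\kappa(x)}$, by (4). Using $w(x)\ge\alpha^jm$ and $M_k\le2m$, we obtain
$$\alpha^j|\operatorname{Cov}_\nu(u,P_xV)|\le\frac{4\iota^j(x)}\eta+C\eta\,\sigma^2(x)\,\mathbb E_\nu q^P(x)+4He(x)\sqrt{\kappa(x)} .$$
By (8), $e(x)\sqrt{\kappa(x)}\le144\Lambda_k+w(x)\kappa(x)$. Summing over $x$ and using (7) shows that the covariance terms obey (5).

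**Step 3: the terms $F^j$.** Fix $j$, write $m=m^j$, and let $\chi=\langle m,\kappa\rangle$. If $\chi>1/(S^2H)$, then (4) and Cauchy–Schwarz give $|F^j|\le2H\sqrt{H\chi}\le2SH^2\chi$. Since $\alpha^j\chi\le H\Lambda_k$, this obeys (5). Assume from now on that $\chi\le1/(S^2H)$.

Call a row *mature* if $m(x)\operatorname{age}(x)\ge4000U$. The other rows contribute at most $4000HU\sum_xb^j(x)$ to $\alpha^j|F^j|$.

For a step $h$ and a power of two $T$, let $B_T$ be the set of mature rows in $\mathcal X_h$ with $T\le\operatorname{age}(x)-1<2T$. Suppose it is nonempty; then $SH\le T\le K$. Let $k_0$ be the last episode with $\sum_{i=k_0}^{k-1}\alpha_i^j\ge T$.

No row of $B_T$ has been reset after $k_0$. Any row reset after $k_0$ has $\operatorname{age}(x)-1<T$. Hence
$$1+|B_T|+\|y_k^j-y_{k_0}^j\|_0\le2N_T,\qquad N_T:=\#\{x\in\mathcal X_h:\operatorname{age}(x)-1<2T\}.$$

Let $n'(x)$ and $\hat p_x$ be the count and the empirical row from episodes $k_0,\dots,k-1$. By (8), $q^{\pi_i,P}(x)\ge\alpha_i^jm_i^j(x)/2-72\Lambda_i$. Combining this with (T2), (1) and the reset rule gives, for $x\in B_T$,
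$$n'(x)\ge Tm(x)/16-38U\ge Tm(x)/32 .$$
The last step uses maturity and $T\ge\operatorname{age}(x)/3$.

Fix $P\in\mathcal P_k$ and put $G=I/(SH)+\sum_{x\in\mathcal X_h}y_k^j(x)\Sigma(P_x)$. Apply (T3) with $y=y_k^j$ and $v=\pm\eta V_{h+1}$. Average it over a random set $B\subseteq B_T$ that includes each $x$ with probability $Tm(x)/(32n'(x))$. This yields
$$\Big|\sum_{x\in B_T}m(x)(\hat p_x-P_x)V\Big|\le C\eta\Big[H+\sum_{x\in\mathcal X_h}\big(m(x)+\tfrac1K\big)\sigma^2(x)\Big]+\frac C{\eta T}\Big[LN_T+\sum_{x\in B_T}m(x)\operatorname{tr}(G^{-1}\Sigma(P_x))\Big]. \tag{9}$$

By (4),
$$\Xi(x)\preceq2m(x)\Sigma(P_x)+16m(x)\kappa(x)I,\qquad m(x)\Sigma(P_x)\preceq2\Xi(x)+16m(x)\kappa(x)I.$$
The first relation gives $\Omega\preceq17G$. The second, together with $\operatorname{tr}G^{-1}\le S^2H\le1/\chi$, then gives
$$m(x)\operatorname{tr}(G^{-1}\Sigma(P_x))\le34\operatorname{lev}^j(x)+16 .$$

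Apply (9) to $P^\dagger$ and to $P\sim\nu$, and subtract. The empirical rows cancel. Now sum over $h$ and the at most $L$ values of $T$, using $\sum_TN_T/T\le6\sum_{x\in\mathcal X_h}1/\operatorname{age}(x)$. Multiply by $\alpha^j$ and apply (7) with $\alpha^jm\le w$. This completes the proof of (5).

**Step 4: summing over episodes.** We use three potentials. Each application of Lemma 12 takes $n=\lceil L\rceil$.

*Information.* A positive variable $R$ of mean one satisfies $\mathbb E(\sqrt R-1)^2\le\mathbb E[-\log R]$. The process $\log M_k$ has range at most $\log(1+K)$. So all conditional future sums of $\iota_k^j(x)$ are at most $\log(1+K)$. Lemma 12 gives $\sum_k\iota_k^j(x)\lesssim1$.

*Resets.* Apply the reset rule to the martingale $M_k$. Let $R$ be its ratio between consecutive resets, with times truncated at $K$. Optional stopping gives $\mathbb ER=1$. The quantity $R-1-\log R$ is nonnegative, and it exceeds $1/6$ when a reset occurs. So the conditional expected number of future resets is at most $1+6\log(1+K)$. By Lemma 12 there are at most $CL^2$ resets. Between two resets, $\sum_kb_k^j(x)\le2\log(1+K)$. Hence, on $E_K$,
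$$\sum_kb_k^j(x)\le U':=CL^3 .$$

*Leverage.* Fix $j$ and $h$. Truncate $b_k(x)=b_k^j(x)$ so that its total never exceeds $U'$; on the preceding event this changes nothing. Put
$$\gamma_k(x)=2-\frac1{U'}\sum_{i<k}b_i(x)\in[1,2],\qquad \Psi_k=\log\det\Big(\frac I{SH}+\sum_{x\in\mathcal X_h}\gamma_k(x)\Xi_k(x)\Big).$$
The weights $\gamma_{k+1}$ are $\mathcal G_k$-measurable and $\log\det$ is concave. Jensen's inequality and the tangent bound therefore give
$$\mathbb E[\Psi_{k+1}\mid\mathcal G_k]\le\Psi_k-\frac1{2U'}\sum_{x\in\mathcal X_h}b_k(x)\operatorname{lev}_k^j(x).$$
Since $\sum_{x\in\mathcal X_h}\Xi_k(x)\preceq I$, the range of $\Psi$ is at most $S\log(1+2SH)$. Lemma 12 gives $\sum_k\sum_{x\in\mathcal X_h}b_k(x)\operatorname{lev}_k^j(x)\lesssim S$.

By Lemma 11 and a union bound, $E_K$ and all these estimates hold together with probability at least $1-e^{-L/4}$. Sum (5) over the $k$ episodes of largest width, and use (1). Their total width is
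$$\lesssim\eta H^2k+N/\eta+S^3A^2H^4 .$$
For $k\ge N$, take $\eta=\sqrt{N/k}/H$ and divide by $k$. For $k<N$, use $W\le2H$. ∎

### B.2 Proof of Theorem 5

Write $\bar W_k$ for the bound in Proposition 10. Put $\varepsilon_k=\min\{2H,8\bar W_k+2/K\}$ and
$$B(P)=Kv_P(0)+\sum_k\big(\varepsilon_k+\phi_P(\varepsilon_k)\big)\le4HK .$$
Let $\Gamma=7H^2K^2/\delta$ and $\psi(a)=\min\{1,(1+2a/\Delta_J)_+\}$. For a learner $\mathsf A$, define
$$f(\mathsf A,P)=\mathbb E\sum_k\big[\langle r,q^{\pi_k,P}\rangle+\Gamma\psi(g(q^{\pi_k,P}))\big].$$

Fix a finitely supported prior and run STE-Bayes. On $E_k$, Proposition 9 makes the $\psi$ term vanish. Since $\alpha_k^j$ is $\mathcal G_k$-measurable,
$$\mathbb E[\mathbf 1_{E_k}\alpha_k^j\langle r,m_k^j\rangle]=\mathbb E[\mathbf 1_{E_k}\alpha_k^j\langle r,u^j(P)\rangle].$$
Proposition 9 therefore gives
$$\mathbb E\sum_k\mathbf 1_{E_k}\langle r,q^{\pi_k,P}\rangle\le1+\mathbb E\sum_k\mathbf 1_{E_k}\big[v_P(0)+W_k+\phi_P(8W_k+2/K)\big].$$
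On the event of Proposition 10, reordering bounds the last sum by $B(P)$. The complement adds at most $K(5H+\Gamma)e^{-L/4}\le1$ to the prior mean of $f$. So the prior mean of $f-B$ is at most 2.

For a finite set of kernels, the vectors $(f(\mathsf A,P)-B(P))_P$ of randomized learners form a bounded convex set. By the minimax theorem, some learner has $f-B\le5/2$ on the whole finite set.

The function $f(\mathsf A,\cdot)$ is Lipschitz uniformly in $\mathsf A$, because there are finitely many transitions and the loss is bounded and Lipschitz. Choose the finite set from a sufficiently fine net of the bounded set $\{(P,B(P)):P\in\mathcal M\}$. Then $f\le B+3$ on all of $\mathcal M$.

An unsafe policy has $\psi=1$. The probability of any violation is thus at most $(4HK+3)/\Gamma\le\delta/(HK)$. Taking positive parts adds at most 1 to the expected regret, so $\mathbb ER(K)\le B(P)-Kv_P(0)+4$. We absorb the constant into $\varepsilon_1$. ∎

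### B.3 Proof of Theorem 6

Use the tree CMDP with the single constraint $v=\mathbf 1$, and set
$$\tau=0,\qquad\beta^2=M/(1024k),\qquad e=\ell\beta/2 .$$
The hypotheses give $\beta\le1/2$ and $c\sqrt{H^3SA/k}\le e\le\Delta$, and all costs lie in $[0,1]$.

In instance $x^*$, let $\theta_{x^*}=-\mathbf 1$ and let every other $\theta_x$ equal $\mathbf 1$. Playing $x^*$ has margin $e$, so this instance lies in $\mathcal M_\phi$.

Compare with the kernel in which all $\theta_x=\mathbf 1$. Each visit to $x^*$ contributes at most $8\beta^2$ to the relative entropy, and an episode visits at most one test row. By the chain rule and Pinsker's inequality, the expected number of visits to $x^*$ in the first $k$ episodes of instance $x^*$, averaged over $x^*$, is at most
$$k/M+k\sqrt{4\beta^2k/M}\le k/8 .$$
Fix an $x^*$ that meets this bound.

Constraint (2) reads $e(p-2w(x^*))\le(1-p)\Delta$. A safe policy therefore has $1-p\ge\frac e{2\Delta}(1-2w(x^*))$. The learner is safe with probability at least $3/4$, so
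$$\mathbb ER(K)\ge\frac\ell H\lambda\Delta\cdot\frac e{2\Delta}\Big(\frac{3k}4-\frac k4\Big)\ge\frac{k\phi(e)}{20}.$$

For the other term of the maximum, we recover the unconstrained bound of [20]. Take a zero constraint cost with budget $\Delta$, so that $\phi_P=0$ on $[0,\Delta)$. Use $c_{\mathbf 1}$ as the objective, with its value in $o$ changed to 1. Each episode then has regret at least $2e(1-w(x^*))$, and the same visit bound gives $\mathbb ER(K)\ge ke$. Choose whichever construction gives the larger bound. ∎

### B.4 Proof of Theorem 7

Use the tree CMDP with constraint (2) for every $v\in\{\pm1\}^d$, and set
$$\beta^2=Md/(512k),\qquad\tau=\ell\beta/16,\qquad e=\ell\beta/32 .$$
For each set $B$ of at most $M/8$ test rows, add the constraint $\sum_{x\in B}w(x)\le1/4$. The baseline still has margin $\Delta$ for every $\theta$. The hypotheses give $\ell\beta\le\Delta$ and $e\ge c\sqrt{H^3S^2A/k}$.

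Draw $\theta$ uniformly, and let $\bar\theta=M^{-1}\sum_x\theta_x$. Call $\theta$ *typical* if $\|\bar\theta\|_1\le d/16$. Since $\mathbb E\|\bar\theta\|_1^2\le d^2/M$, this has probability at least $1-256/M\ge7/8$. For typical $\theta$, the uniform distribution on test rows has margin $e$. So the instance lies in $\mathcal M_\phi$ and has optimal cost zero.

**The confidence sets are large.** Fix one of the first $k$ episodes. Let $T_x\subseteq\{\pm1\}^d$ be the set of sign vectors whose rows belong to the learner's confidence set at $x$. Put $\zeta_x=\log(2^d/|T_x|)$, and define the event
$$\mathcal E=\Big\{\theta\in\prod_xT_x,\ \ \sum_x\zeta_x>Md/64\Big\}.$$
Let $\mathbb P_0$ be the law under which $\theta$ is still uniform, but the data come from uniform test rows. Then $\theta$ is independent of the sets, so $\mathbb P_0(\mathcal E)\le\exp(-Md/64)$. The actual joint law has relative entropy at most $k\beta^2$ with respect to $\mathbb P_0$. By the data processing inequality,
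$$\mathbb P(\mathcal E)\le\frac{k\beta^2+\log2}{Md/64}\le\frac14 .$$
Thus, with probability at least $\frac78\cdot\frac34-\frac14>\frac13$, three things hold: $\theta$ is typical, the event in Definition 3 occurs, and $\sum_x\zeta_x\le Md/64$. Work on this event.

**Large sets are wide in most directions.** Let $v$ be uniform on $\{\pm1\}^d$, and let $\mu_x$ be its expected Hamming distance to $T_x$. McDiarmid's inequality gives $\Pr(v\in T_x)\le\exp(-2\mu_x^2/d)$, so $\mu_x\le\sqrt{d\zeta_x/2}$. If $\zeta_x\le d/8$, then
$$\mathbb E_v\max_{\vartheta\in T_x}\langle\vartheta,v\rangle=d-2\mu_x\ge d/2 .$$
At most $M/8$ rows have $\zeta_x>d/8$. By the added constraints, their total weight under the learner's policy is at most $1/4$. For these rows the expected maximum is still nonnegative.

**The worst rows can be combined.** For each $v$, choose a maximizing $\vartheta_x\in T_x$ separately in every test row, and keep the other rows at their true values. The resulting kernel lies in the learner's product set and in $\mathcal M$. So the policy satisfies (2) for it. Averaging over $v$ gives
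$$(1-p)\Delta\ge\frac{\ell\beta}4\Big(p-\frac14\Big)-\frac{\ell\beta}{16}.$$
If $p\ge3/4$, the right side is at least $2e$. If $p<3/4$, then $(1-p)\Delta>\Delta/4\ge2e$. In both cases the episode has regret at least $2(\ell/H)\lambda e\ge\frac25\phi(e)$.

Summing over the first $k$ episodes gives $\mathbb E[\mathbf 1\{\theta\text{ typical}\}R(K)]\ge\frac2{15}k\phi(e)$. Some typical $\theta$ therefore has at least this expected regret. ∎
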